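\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\poly}{poly}
\def\R{\mathbb R}
\def\E{\mathbb E}

\title{Exact Local Solutions for Rank-based Loss Minimization\\ on Perturbed Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A rank-based loss is a weighted sum of sorted individual losses. When the weights are not nondecreasing, training a linear classifier with it is nonsmooth and nonconvex, and existing iteration bounds concern approximate stationarity. We show that exact solutions can be reached when an arbitrary $n\times d$ data matrix is perturbed by small Gaussian noise. For the hinge or logistic loss with $\ell_1$ or $\ell_2$ regularization, and weights that are monotone on every $2d$ consecutive ranks, a randomized algorithm solves polynomially many convex subproblems and with high probability returns an exact local minimizer. There are two detectable exceptions: the run may end near the origin, or with a nearly zero loss at a rank where the weights drop. For the logistic ranked-range loss over at least $2d$ ranks, both disappear if the starting point is independent of the noise and beats the zero classifier by a margin. Other weights cost a factor that depends only on $d$ and the number of turns in the weights. For $d\ge n$, the logistic loss and $\ell_2$ regularization, polynomially many subproblems give an exact KKT point for arbitrary weights, unless some training loss falls below a chosen threshold. The polynomials depend on the inverses of the noise level, regularization strength, weight gaps, thresholds and failure probability.
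\end{abstract}

\section{Introduction}

Replacing the average training loss by a weighted sum of its order statistics lets a learner emphasize hard examples, discard outliers, or imitate human attitudes to risk. Xiao, Ge, Jiang and Yan \cite{xiao2023} treated these objectives together through the problem
\begin{equation}\label{eq:main}
\min_{w\in\R^d}\ F(w):=\Omega(Dw)+g(w),\qquad \Omega(z):=\sum_{i=1}^n\sigma_i\,l(z_{[i]}).
\end{equation}
Here $D=-\diag(y)X$ combines the data matrix $X\in\R^{n\times d}$ with the labels $y\in\{\pm1\}^n$. The numbers $z_{[1]}\le\dots\le z_{[n]}$ are the sorted entries of $z$, $l$ is a nondecreasing convex loss, the weights $\sigma_i$ are nonnegative, and $g$ is a regularizer.

Nondecreasing weights make $\Omega$ convex. The ranked-range loss \cite{hu2020} and the human-aligned risk \cite{leqi2019} have weights that both rise and fall, so $\Omega$ has both convex and concave kinks. Stationarity is then a weak guarantee: a point on a concave kink can be stationary even though $F$ decreases on both sides of it. We ask whether a true local minimizer can be found with polynomial effort and without assumptions on the iterates. We study this question in the smoothed model of Spielman and Teng \cite{st2004}, where the only randomness in the instance is a small perturbation of $X$.

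\textbf{Related work.}
The ADMM of \cite{xiao2023} reaches an $\epsilon$-KKT point in $O(\epsilon^{-2})$ iterations if its dual sequence is bounded with square-summable increments. A smoothed variant takes $O(\epsilon^{-4})$ iterations under a range condition, whose standard sufficient condition is that $X$ has full row rank. Lin et al.\ \cite{lin2026} recently controlled the dual ascent of ADMM with two nonsmooth blocks under subtransversality, but they require prox-regularity, which fails at a concave kink. The specialized methods in \cite{mehta2023,xiao2026} address convex weights. Difference-of-convex methods apply to \eqref{eq:main} \cite{hu2020}, and some variants converge to directional stationary points in the limit \cite{pang2017,feng2026}. Enumerating the $n^{O(d)}$ orderings of $Dw$ solves \eqref{eq:main} globally. Exact local solutions of related problems are hard in the worst case: KKT points of quadratic programs are CLS-complete \cite{fearnley2024}, and local minimizers are NP-hard to find \cite{ahmadi2022}. Polynomial smoothed bounds are known for $k$-means \cite{arthur2011} and for local Max-Cut on complete graphs \cite{angel2017}; see \cite{cortild2026} for smoothed analysis of smooth optimization methods. We know of no such bound for \eqref{eq:main} with weights that rise and fall.

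\textbf{Our Contributions.}
We give an algorithm for \eqref{eq:main} whose cost, counted in convex subproblems, involves no stationarity tolerance. The data are perturbed, the starting point is independent of the noise, and the guarantees hold with high probability.
\begin{itemize}[nolistsep,leftmargin=17pt]
\item[1)] Take the hinge or logistic loss with elastic-net regularization, and weights that are monotone on every $2d$ consecutive ranks. Polynomially many subproblems yield a point that minimizes $F$ exactly on a ball of inverse-polynomial radius, unless the run ends near the origin or with a nearly zero loss at a rank where the weights drop (Theorem~\ref{thm:main}). For general weights, each turn costs a factor of at most $(2d)!$.
\item[2)] For the ranked-range loss over at least $2d$ ranks, started below $F(0)$ by a margin, the logistic case has no exception. In the hinge case the only exception is a classifier whose ranked-range loss is already nearly zero (Corollary~\ref{cor:aorr}).
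\item[3)] For $d\ge n$, the logistic loss and $\ell_2$ regularization, polynomially many subproblems give an exact KKT point for arbitrary weights, unless some training loss is below a chosen threshold (Theorem~\ref{thm:wide}).
\end{itemize}

The algorithm moves the instance along a short random walk that ends at the input, keeping the better of two candidates after each step. This tool combines ideas from isolation lemmas \cite{mvv1987,beier2006}, random-walk perturbation in online learning \cite{devroye2013}, and randomized homotopies \cite{burgisser2011}. It needs an objective that is smooth in the moving parameter, and the main difficulty is that $\Omega(Dw)$ is not smooth in $D$. Minimizers sit on convex kinks, where a random step loses as much as the comparison of candidates gains. We therefore use two nested walks, neither of which crosses a convex kink. The outer walk rescales the features, which preserves every tie among the losses, and it confines the search to a small box. Inside the box, the examples at concave kinks are separated from the others, and the inner walk moves only those examples.

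\section{Preliminaries}

\subsection{Rank-Based Loss}

We normalize $\sum_i\sigma_i\le1$. A rank $i$ is a \emph{descent} if $\sigma_i>\sigma_{i+1}$. Let $\Delta$ be the smallest value of $\sigma_i-\sigma_{i+1}$ over the descents, with $\Delta=1$ if there are none. Let $T$ be the largest number of disjoint intervals, each of at most $2d$ consecutive ranks, on which $\sigma$ is not monotone. Thus $T$ is at most the number of turns, or changes of direction, of $\sigma$. It is zero exactly when $\sigma$ is monotone on every $2d$ consecutive ranks.

\textbf{Ranked-Range Loss}\quad Here $\sigma_i=1/(k-m)$ for $m<i\le k$, and $\sigma_i=0$ otherwise. The only possible descent is $k$, we have $\Delta\ge1/n$, and $T=0$ when $k-m\ge2d$.

\textbf{Human-Aligned Risk}\quad The weights of \cite{leqi2019} first fall and then rise, so $T\le1$. Raising the $2d$ smallest weights to a common value gives $T=0$. Weights that depend on a reference point are not considered here.

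\subsection{Perturbed Data and Exact Solutions}

\begin{assumption}\label{as:data}
The entries of $X$ are independent Gaussians with arbitrary means in $[-1,1]$ and standard deviation $s\in(0,1]$. The labels, the weights and the starting point $w^0$ do not depend on the noise.
\end{assumption}

The matrix $D$ has a distribution of the same form. The algorithm knows $s$ but not the means. The point $w^0$ may, for example, be fitted on a separate sample.

As in \cite{xiao2023}, $w$ is a KKT point if $0\in D^\top\partial\Omega(Dw)+\partial g(w)$, where $\partial$ is the Clarke generalized gradient. Every local minimizer is a KKT point by the sum and chain rules \cite{clarke1990}. We use real arithmetic, and convex subproblems are solved exactly with a fixed measurable rule for ties. We write $\|A\|_{\max}$ for the largest absolute entry of a matrix. The product $\odot$ and functions of vectors, such as $e^\theta$, act entrywise.

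\section{Optimization Algorithm}

\begin{assumption}\label{as:loss}
The loss $l:\R\to[0,\infty)$ is convex, nondecreasing and $1$-Lipschitz, with $l(0)\le1$. On $\{l>0\}$ it is $C^2$, with $l'\ge\frac12\min\{l,1\}$ and $l''\le1$. The regularizer is $g(w)=\mu_1\|w\|_1+\frac{\mu_2}2\|w\|_2^2$, where $\mu_1,\mu_2\ge0$ and $\mu:=\mu_1+\mu_2\in(0,1]$.
\end{assumption}

The hinge loss qualifies, and so does the logistic loss, for which $l'=1-e^{-l}$. Under Assumption~\ref{as:loss}, both $\Omega$ and $z\mapsto l(z_{[i]})$ are $1$-Lipschitz for $\|\cdot\|_\infty$. Throughout, we fix thresholds $\beta,\gamma\in(0,1)$ and a failure probability $\delta\in(0,1)$, and put $\delta_0=\delta/6$.

\subsection{The Tracking Framework}

Let $f(x,\theta)$ be defined for states $x\in\mathcal X$ and parameters $\theta\in\R^p$ with $\|\theta\|_2\le\kappa$. Given a tuple $(p,M,\kappa,\eta)$ with $M\ge1$ and $\kappa,\eta\in(0,1]$, set
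\begin{equation}\label{eq:walk}
N=\Big\lceil\delta_0^{-3}\Big(\frac{64pM}{\kappa\eta}\Big)^2\Big\rceil,\qquad a=\frac\kappa4\sqrt{\frac{\delta_0}N},\qquad \varepsilon=a^2.
\end{equation}
The \emph{walk} starts at $\theta_0=0$. If $\|\theta_j\|_2\le\kappa-a$, then $\theta_{j+1}=\theta_j+a\xi_j$, where the $\xi_j$ are independent and uniform on $\{\pm e_1,\dots,\pm e_p\}$. Otherwise the walk is \emph{frozen} and $\theta_{j+1}=\theta_j$. The \emph{end time} $J$ is uniform on $\{0,\dots,N-1\}$ and independent of the walk. A \emph{proposal rule} is a possibly random map from $(x,\theta)$ to two states $x',x''\in\mathcal X$ such that
\[
\max\{f(x',\theta),f(x'',\theta)\}\le f(x,\theta)+\varepsilon.
\]

\begin{algorithm}[h]
\caption{Tracking along a walk}\label{alg:track}
\begin{algorithmic}[1]
\REQUIRE $f$, a proposal rule, $x_0$, the walk $(\theta_j)$, and $J$.
\FOR{$j=0,\dots,J$}
\STATE Apply the rule to $(x_j,\theta_j)$ to obtain $x_j'$ and $x_j''$.
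\STATE Let $x_{j+1}$ be the one with the smaller value of $f(\cdot,\theta_{j+1})$.
\ENDFOR
\RETURN $x_J'$ and $x_J''$.
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:track}
Suppose that $f$ is $C^2$ in $\theta$, with $0\le f\le M$ and $|\partial_cf|,|\partial_c^2f|\le M$ for every coordinate $c$ of $\theta$. Suppose that $f$, $x_0$ and the randomness of the rule are independent of the walk and of $J$. Then, with probability at least $1-\delta_0$,
\begin{align}
\max\{f(x_J',\theta_J),f(x_J'',\theta_J)\}&\le f(x_0,0)+M\kappa,\label{eq:value}\\
\|\nabla_\theta f(x_J',\theta_J)-\nabla_\theta f(x_J'',\theta_J)\|_1&<\eta.\label{eq:grad}
\end{align}
\end{lemma}

Each of our rules is designed so that an undesired outcome would violate \eqref{eq:grad}. The constants we need are
\begin{equation}\label{eq:const}
\begin{gathered}
R=1+\sqrt{nd/\delta_0},\qquad \ell=\frac{\delta_0s^2}{24n^3dR},\qquad r=\frac{\ell\beta\gamma}{64d^2R},\qquad \zeta=4dRr,\\
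W=5+\frac2\mu\big(2+R\|w^0\|_1+g(w^0)\big),\qquad M=8dRW^2.
\end{gathered}
\end{equation}
The \emph{outer} walk uses the tuple $(d,M,\kappa,\eta)$ with
\[
\kappa=\frac{\gamma\delta_0s}{3nM},\qquad \eta=\frac{\mu r^2}{16},
\]
and $N,\varepsilon$ denote its parameters in \eqref{eq:walk}. Put $h=\varepsilon/(2M)$. The \emph{inner} walk uses the tuple $(n,2M,\kappa',\eta')$ with
\[
\kappa'=\frac{\delta_0h}n,\qquad \eta'=\frac{\Delta\beta\gamma}{32},
\]
and $N',\varepsilon'$ denote its parameters. All these quantities and their inverses are polynomial in $n,d,\|w^0\|_1$ and the inverses of $s,\mu,\Delta,\beta,\gamma,\delta$. We will use the inequalities $\varepsilon\le\min\{\kappa,r\}$ and $\varepsilon'\le\kappa'\le h/2$.

\subsection{Clusters and the Local Subproblem}\label{sec:local}

The outer walk uses a fixed matrix $A$ and the objective
\begin{equation}\label{eq:outer}
f(v,\theta)=\Omega(Av)+g(e^\theta\odot v),\qquad \mathcal X=\{v:\|v\|_\infty\le W\}.
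\end{equation}
Under the substitution $w=e^\theta\odot v$, this is problem \eqref{eq:main} with data $A\diag(e^{-\theta})$. It is smooth in $\theta$ even though $\Omega$ and $g$ are nonsmooth.

Call $A$ \emph{good} if $\|A\|_{\max}\le R$ and, for every $v\ne0$, no $2d+1$ entries of $Av$ lie in an interval of length $\ell\|v\|_\infty$.

\begin{lemma}\label{lem:good}
A matrix distributed as $D$ is good with probability at least $1-2\delta_0$.
\end{lemma}

Call $v\in\mathcal X$ \emph{regular} if $\|v\|_\infty\ge\gamma/2$ and $l((Av)_{[i]})\ge\beta/2$ at every descent $i$. For a regular $v$, choose a coordinate $c^*$ with $|v_{c^*}|=\|v\|_\infty$ and define the box
\[
Q=\{u:|u_c-v_c|\le r_c\text{ for all }c\},\qquad
r_c=\begin{cases}r,&|v_c|\ge r,\\3r,&|v_c|<r.\end{cases}
\]
Sort $Av$ and cut the sorted list at every gap larger than $2\zeta$. This divides the rows into \emph{clusters}. Each cluster $K$ occupies an interval of ranks. Write $\sigma_K$ for the weights of these ranks and $\Omega_K$ for the rank-based loss with these weights. A cluster is \emph{falling} if $\sigma_K$ is nonincreasing and not constant. Let $I$ be the set of rows in falling clusters.

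\begin{prop}\label{prop:cluster}
Let $A$ be good and $v$ regular. Then every cluster has at most $2d$ rows. Moreover, for all $u\in Q$ and all matrices $C$ with $\|C-A\|_{\max}\le2h$:
\begin{enumerate}[nolistsep,label=(\alph*)]
\item $\Omega(Cu)=\sum_K\Omega_K((Cu)_K)$;
\item $|u_{c^*}|\ge\gamma/4$, and for $i\in I$ we have $l((Cu)_i)\ge\beta/4$ and $l'((Cu)_i)\ge\beta/8$.
\end{enumerate}
\end{prop}

An \emph{assignment} $q=(q_i)_{i\in I}$ distributes the weights $\sigma_K$ among the rows of $K$, for each falling cluster $K$. By the rearrangement inequality, the falling clusters contribute $\min_q\sum_{i\in I}q_il(z_i)$ to $\Omega(z)$. For $\phi\in\R^n$, let $E(\phi)$ be the $n\times d$ matrix with entry $\phi_i$ at position $(i,c^*)$ for $i\in I$ and zeros elsewhere. Given a base matrix $C_0$, define
\begin{equation}\label{eq:inner}
f_{\rm in}((u,q),\phi)=g(e^\theta\odot u)+\sum_{K\text{ not falling}}\Omega_K(z_K)+\sum_{i\in I}q_il(z_i),\qquad z=(C_0+E(\phi))u.
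\end{equation}
Only the last sum depends on $\phi$.

\begin{algorithm}[h]
\caption{The local subproblem}\label{alg:local}
\begin{algorithmic}[1]
\REQUIRE $A$, a regular $v$, $\theta$, and a matrix $C$ with $\|C-A\|_{\max}\le h$.
\STATE Form $Q$ and the clusters. Report failure if a cluster has more than $2d$ rows.
\STATE Draw the inner walk $(\phi_j)$ and its end time $J'$. Set $C_0=C-E(\phi_{J'})$.
\STATE Let $q^0$ minimize $f_{\rm in}((v,q),0)$. Run Algorithm~\ref{alg:track} on $f_{\rm in}$ from $(v,q^0)$, with this rule at $((u,q),\phi)$:
\STATE \quad Let $u'$ minimize $f_{\rm in}((\cdot,q),\phi)$ over $Q$. Put $x'=(u',q)$ and $z=(C_0+E(\phi))u'$.
\STATE \quad If some falling cluster has rows $i,i'$ with $q_i>q_{i'}$ and $z_i\ge z_{i'}-\varepsilon'$, obtain $x''$ from $x'$ by exchanging $q_i$ and $q_{i'}$. Otherwise put $x''=x'$.
\RETURN the point $u'$ from step $J'$.
\end{algorithmic}
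\end{algorithm}

A cluster with nondecreasing weights contributes a convex function, so line 4 is a convex problem when $T=0$. In general, at most $T$ clusters have non-monotone weights. Fixing the order of $z$ within each of them imposes linear constraints on $u$ and makes the objective convex. Hence line 4 takes at most $((2d)!)^T$ convex subproblems.

\begin{prop}\label{prop:local}
Fix a good $A$, a regular $v$, and $\theta$ with $\|\theta\|_2\le\kappa$. Let $C=A+U$, where $U$ is uniform on $[-h,h]^{n\times d}$. With probability at least $1-2\delta_0$, the output $u$ of Algorithm~\ref{alg:local} satisfies $f(u,\theta)\le f(v,\theta)+\varepsilon$ and minimizes $\Omega(C\,\cdot)+g(e^\theta\odot\cdot)$ over $\{\tilde u\in Q:\|\tilde u-u\|_\infty\le\varepsilon'/(4dR)\}$.
\end{prop}

\subsection{Convergence Analysis of Algorithm~\ref{alg:main}}

The output of Algorithm~\ref{alg:local} could lie on the boundary of $Q$. Restarting from there would invalidate Proposition~\ref{prop:local}, because the new center would depend on $U$. Algorithm~\ref{alg:main} therefore runs the local subproblem on simulated perturbations first, and applies it to the true data only at the last step.

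\begin{algorithm}[h]
\caption{Exact local minimization}\label{alg:main}
\begin{algorithmic}[1]
\REQUIRE $D$, $w^0$, and the constants in \eqref{eq:const}.
\STATE Draw the outer walk $(\theta_j)$, its end time $J$, and $U$ uniform on $[-h,h]^{n\times d}$.
\STATE Set $A=D\diag(e^{\theta_J})-U$. Put $U_J=U$, and draw independent copies $U_j$ of $U$ for $j<J$.
\STATE Run Algorithm~\ref{alg:track} on \eqref{eq:outer} from $w^0$, with this rule at $(v,\theta_j)$:
\STATE \quad If $v$ is regular, let $u$ be the output of Algorithm~\ref{alg:local} on $(A,v,\theta_j,A+U_j)$. Otherwise let $u=v/2$.
\STATE \quad Put $x'=v$. Put $x''=u$ if $u\in\mathcal X$ and $f(u,\theta_j)\le f(v,\theta_j)+\varepsilon$, and $x''=v$ otherwise.
\RETURN $e^{\theta_J}\odot u$ if $v$ is regular and $e^{\theta_J}\odot v$ otherwise, with $u,v$ from step $J$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
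Under Assumptions~\ref{as:data} and~\ref{as:loss}, Algorithm~\ref{alg:main} solves at most
\[
((2d)!)^T\,NN'=((2d)!)^T\poly\Big(n,d,\|w^0\|_1,\frac1s,\frac1\mu,\frac1\Delta,\frac1\beta,\frac1\gamma,\frac1\delta\Big)
\]
convex subproblems. With probability at least $1-\delta$ over the data and the algorithm, its output $w$ satisfies $F(w)\le F(w^0)+\gamma$ and at least one of the following:
\begin{enumerate}[nolistsep,label=(\roman*)]
\item $F(w)\le F(\tilde w)$ whenever $\|\tilde w-w\|_\infty\le\varepsilon'/(8dR)$;
\item $\|w\|_\infty\le\gamma$;
\item $l((Dw)_{[i]})\le\beta$ for some descent $i$.
\end{enumerate}
\end{theorem}

Alternative (iii) is a real restriction when descents occur at low ranks, where the losses may be very small or zero. It is much milder when the weights fall only in order to discard large losses.

\begin{corollary}\label{cor:aorr}
Under Assumptions~\ref{as:data} and~\ref{as:loss}, consider the ranked-range loss with $k-m\ge2d$. Algorithm~\ref{alg:main} solves polynomially many convex subproblems, and with probability at least $1-\delta$ the following holds. If
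\begin{equation}\label{eq:start}
F(w^0)<F(0)-\gamma\big(1+\max\nolimits_i\|D_i\|_1\big),
\end{equation}
where $D_i$ is the $i$-th row of $D$, then $F(w)\le F(w^0)+\gamma$ and:
\begin{enumerate}[nolistsep,label=(\alph*)]
\item for the logistic loss with $\beta=(\mu\gamma^2/64)^2$, the output is a local minimizer of $F$;
\item for the hinge loss, the output is a local minimizer of $F$ or satisfies $\Omega(Dw)\le\beta$.
\end{enumerate}
\end{corollary}

\section{Arbitrary Weights in the Full Row Rank Regime}\label{sec:wide}

When $d\ge n$, one cluster can contain every row, and the factor $((2d)!)^T$ is prohibitive. In this regime $z=Dw$ can serve as the state, and the objective becomes smooth in the data. What is needed is a family of convex majorants of $\Omega$ whose subgradients belong to $\partial\Omega$ wherever they touch it. We build one from transversal matroids.

Let $0=b_0<b_1<\dots<b_t$ consist of zero and the distinct positive weights, and put $\Gamma_j=\{i:\sigma_i\ge b_j\}$. Let $\pi$ be a bijection from rows to ranks. Call a set of rows \emph{$j$-independent} if its elements can be matched to distinct ranks in $\Gamma_j$, with each row $i$ receiving a rank at least $\pi(i)$. These sets form a transversal matroid \cite{oxley2011}. Denote its rank function by $\rho_j^\pi$, and define
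\[
H_\pi(L)=\sum_{j=1}^t(b_j-b_{j-1})\max_{B\ j\text{-independent}}\ \sum_{i\in B}L_i.
\]
This function is convex and nondecreasing in each $L_i$, and the greedy algorithm evaluates it. Let $\Delta_*$ be the smallest positive difference between two weights, with $\Delta_*=1$ if all weights are equal.

\begin{prop}\label{prop:majorant}
Let $l$ be the logistic loss. Then $H_\pi(l(z))\ge\Omega(z)$, with equality if $\pi$ sorts $z$. Moreover, let $u\in\partial H_\pi(l(z))$ and let $\pi'$ sort $z$. Then either $u\odot l'(z)\in\partial\Omega(z)$, or $\|u-u'\|_1\ge\Delta_*$ for every subgradient $u'$ of $H_{\pi'}$ at any point.
\end{prop}

We apply Algorithm~\ref{alg:track} to a walk $(\Theta_j)$ in $\R^{n\times d}$, with $C_0=D-\Theta_J$. The states are pairs $(z,\pi)$, and the objective is
\begin{equation}\label{eq:wide}
f_*((z,\pi),\Theta)=H_\pi(l(z))+\frac\mu2z^\top(CC^\top)^{-1}z,\qquad C=C_0+\Theta.
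\end{equation}
The initial state is $z=C_0w^0$ together with a sorting of it. Let $w_\pi$ minimize $H_\pi(l(Cw))+g(w)$. The rule proposes $(Cw_\pi,\pi)$ and $(Cw_{\pi'},\pi')$, where $\pi'$ sorts $Cw_\pi$. The output is $w_\pi$ at step $J$. The parameters of the walk are specified in Appendix~\ref{app:wide}.

\begin{theorem}\label{thm:wide}
Suppose that Assumption~\ref{as:data} holds, $d\ge n$, $l$ is the logistic loss, and $g=\frac\mu2\|\cdot\|_2^2$ with $\mu\in(0,1]$. For arbitrary weights, this algorithm solves
\[
\poly\Big(n,d,\|w^0\|_1,\frac1s,\frac1\mu,\frac1{\Delta_*},\frac1\beta,\frac1\gamma,\frac1\delta\Big)
\]
convex subproblems. With probability at least $1-\delta$, its output $w$ satisfies $F(w)\le F(w^0)+\gamma$, and either $w$ is an exact KKT point of \eqref{eq:main} or $\min_il((Dw)_i)\le\beta$.
\end{theorem}

\section{Conclusion}

On perturbed data, polynomially many convex subproblems suffice for exact local solutions of a broad class of nonconvex rank-based losses, subject to the exceptions in Theorems~\ref{thm:main} and~\ref{thm:wide}. The results fall short of a polynomial bound for all weights when $n>d$. In particular, for narrow ranked ranges and the unmodified human-aligned weights we obtain only the bound with the factor $(2d)!$. The obstacle is a cluster that contains both a convex and a concave kink. The polynomials have high degree, we have not analyzed bit complexity, and we report no experiments. The guarantees concern the algorithms above, and not the ADMM of \cite{xiao2023}.

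\begin{thebibliography}{99}\small
\bibitem{ahmadi2022} A. A. Ahmadi and J. Zhang. On the complexity of finding a local minimizer of a quadratic function over a polytope. \emph{Math. Program.}, 2022.
\bibitem{angel2017} O. Angel, S. Bubeck, Y. Peres, and F. Wei. Local max-cut in smoothed polynomial time. \emph{STOC}, 2017.
\bibitem{arthur2011} D. Arthur, B. Manthey, and H. R\"oglin. Smoothed analysis of the $k$-means method. \emph{J. ACM}, 2011.
\bibitem{beier2006} R. Beier and B. V\"ocking. Typical properties of winners and losers in discrete optimization. \emph{SIAM J. Comput.}, 2006.
\bibitem{burgisser2011} P. B\"urgisser and F. Cucker. On a problem posed by Steve Smale. \emph{Ann. of Math.}, 2011.
\bibitem{clarke1990} F. H. Clarke. \emph{Optimization and Nonsmooth Analysis}. SIAM, 1990.
\bibitem{cortild2026} D. Cortild and C. Cartis. From worst-case to smoothed complexity in continuous optimization. arXiv:2611.14282, 2026.
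\bibitem{devroye2013} L. Devroye, G. Lugosi, and G. Neu. Prediction by random-walk perturbation. \emph{COLT}, 2013.
\bibitem{fearnley2024} J. Fearnley, P. W. Goldberg, A. Hollender, and R. Savani. The complexity of computing KKT solutions of quadratic programs. \emph{STOC}, 2024.
\bibitem{feng2026} Z. Feng and Y. Yuan. A perturbed DCA for computing d-stationary points of nonsmooth DC programs. arXiv:2601.02084, 2026.
\bibitem{hu2020} S. Hu, Y. Ying, X. Wang, and S. Lyu. Learning by minimizing the sum of ranked range. \emph{NeurIPS}, 2020.
\bibitem{leqi2019} L. Leqi, A. Prasad, and P. Ravikumar. On human-aligned risk minimization. \emph{NeurIPS}, 2019.
\bibitem{lin2026} H. Lin, J. Yang, S. Chen, and S. Ma. Fixed-parameter ADMM for nonconvex nonsmooth optimization. arXiv:2612.33172, 2026.
\bibitem{mehta2023} R. Mehta, V. Roulet, K. Pillutla, L. Liu, and Z. Harchaoui. Stochastic optimization for spectral risk measures. \emph{AISTATS}, 2023.
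\bibitem{mvv1987} K. Mulmuley, U. V. Vazirani, and V. V. Vazirani. Matching is as easy as matrix inversion. \emph{Combinatorica}, 1987.
\bibitem{oxley2011} J. Oxley. \emph{Matroid Theory}. Oxford University Press, second edition, 2011.
\bibitem{pang2017} J.-S. Pang, M. Razaviyayn, and A. Alvarado. Computing B-stationary points of nonsmooth DC programs. \emph{Math. Oper. Res.}, 2017.
\bibitem{rado1952} R. Rado. An inequality. \emph{J. London Math. Soc.}, 1952.
\bibitem{st2004} D. A. Spielman and S.-H. Teng. Smoothed analysis of algorithms: Why the simplex algorithm usually takes polynomial time. \emph{J. ACM}, 2004.
\bibitem{xiao2023} R. Xiao, Y. Ge, R. Jiang, and Y. Yan. A unified framework for rank-based loss minimization. \emph{NeurIPS}, 2023. arXiv:2310.17237.
\bibitem{xiao2026} R. Xiao, R. Jiang, X. Li, and D. Sun. A semismooth Newton augmented Lagrangian method for sparse spectral risk optimization. arXiv:2607.05991, 2026.
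\end{thebibliography}

\appendix
\section{Proofs}

\subsection{Proof of Lemma~\ref{lem:track}}

\begin{proof}
Run Algorithm~\ref{alg:track} for all $N$ steps. The resulting process is independent of $J$. Write $f_j=f(x_j,\theta_j)$, and let $G_j',G_j''$ be the $\theta$-gradients at the two proposals. Let $\chi_j$ be the indicator that the walk is not frozen at step $j$. Taylor's theorem along the coordinate direction $\xi_j$ gives
\begin{equation}\label{eq:step}
f_{j+1}\le f_j+\varepsilon+\tfrac12Ma^2+a\chi_j\min\{\langle G_j',\xi_j\rangle,\langle G_j'',\xi_j\rangle\}.
\end{equation}
By \eqref{eq:walk}, the accumulated error satisfies $N(\varepsilon+\frac12Ma^2)\le\frac32MNa^2\le M\kappa/2$.

The direction $\xi_j$ is independent of $\chi_j,G_j',G_j''$. Since $\min\{b,b'\}=\frac12(b+b')-\frac12|b-b'|$, the conditional expectation of the minimum in \eqref{eq:step} is $-\|G_j'-G_j''\|_1/(2p)$. Summing over $j$ and using $0\le f\le M$, we get
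\[
\sum_{j<N}\E\big[\chi_j\|G_j'-G_j''\|_1\big]\le\frac{4pM}a.
\]
Markov's inequality now gives
\[
\Pr\big(\chi_J=1,\ \|G_J'-G_J''\|_1\ge\eta\big)\le\frac{4pM}{aN\eta}=\frac{16pM}{\kappa\eta\sqrt{\delta_0N}}\le\frac{\delta_0}4.
\]
If $\chi_J=0$, then $\|\theta_N\|_2>\kappa/2$. As $\E\|\theta_N\|_2^2\le Na^2$, this has probability at most $4Na^2/\kappa^2=\delta_0/4$. Hence \eqref{eq:grad} fails with probability at most $\delta_0/2$.

By \eqref{eq:step} and the definition of a proposal rule, the left side of \eqref{eq:value} is at most
\[
f_0+\frac{M\kappa}2+a\sum_{j<J}\chi_j\langle G_j',\xi_j\rangle.
\]
Given $J$, the last term is a sum of martingale differences with second moment at most $Na^2M^2=\delta_0M^2\kappa^2/16$. It exceeds $M\kappa/2$ with probability at most $\delta_0/4$.
\end{proof}

\subsection{Proofs for the local subproblem in Section~\ref{sec:local}}

\subsubsection{Proof of Lemma~\ref{lem:good}}

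\begin{proof}
Chebyshev's inequality and a union bound give $\|A\|_{\max}\le R$ with probability at least $1-\delta_0$. Put $\omega=\ell/(2dR)$. A grid on each facet of the cube gives an $\omega$-net of $\{v:\|v\|_\infty=1\}$ for $\|\cdot\|_\infty$, of size at most $2d(3/\omega)^{d-1}\le(6dR/\ell)^d$.

Suppose that $\|A\|_{\max}\le R$ but $A$ is not good. Normalize a violating $v$ and replace it by a nearest net point. Each entry of $Av$ changes by at most $dR\omega=\ell/2$, so $2d+1$ entries now lie in an interval of length $2\ell$.

For a fixed net point, the entries of $Av$ are independent Gaussians with standard deviation at least $s$. Fix $2d+1$ rows and condition on the first entry. Each other entry lies within $2\ell$ of it with probability at most $2\ell/s$. The union bound over rows and net points is
\[
n^{2d+1}\Big(\frac{6dR}\ell\Big)^d\Big(\frac{2\ell}s\Big)^{2d}\le\Big(\frac{24n^3dR\ell}{s^2}\Big)^d\le\delta_0.\qedhere
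\]
\end{proof}

\subsubsection{Proof of Proposition~\ref{prop:cluster}}

\begin{proof}
Any $2d+1$ consecutive entries of a cluster would span at most $4d\zeta=\ell\beta\gamma/4\le\ell\|v\|_\infty$. This is impossible for a good $A$.

For $u\in Q$ we have $\|u-v\|_\infty\le3r$ and $\|u\|_\infty\le2W$. Since $4hW\le r$,
\[
\|Cu-Av\|_\infty\le3dRr+4hdW\le\zeta.
\]
Different clusters are separated by more than $2\zeta$ in $Av$. Each cluster therefore occupies the same interval of ranks in $Cu$, which proves (a).

Next, $|u_{c^*}|\ge\gamma/2-3r\ge\gamma/4$. The ranks of a falling cluster include a descent $j$. Every row $i$ of that cluster satisfies
\[
(Cu)_i\ge(Av)_{[j]}-2\zeta(2d-1)-\zeta\ge(Av)_{[j]}-\beta/4.
\]
Regularity and Lipschitz continuity give $l((Cu)_i)\ge\beta/4$. Assumption~\ref{as:loss} then gives $l'((Cu)_i)\ge\beta/8$.
\end{proof}

\subsubsection{Proof of Proposition~\ref{prop:local}}

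\begin{proof}
Given the inner walk and $J'$, the matrix $C_0-A=U-E(\phi_{J'})$ is uniform on a translated cube. Its total variation distance from the uniform law on $[-h,h]^{n\times d}$ is at most $\|\phi_{J'}\|_1/(2h)\le\delta_0$. At a cost of $\delta_0$ in probability, we may therefore suppose that $C_0-A$ is uniform on $[-h,h]^{n\times d}$ and independent of the walk and of $J'$, and define $C=C_0+E(\phi_{J'})$. We condition on $C_0$.

For $\|\phi\|_2\le\kappa'$, the matrix $C_0+E(\phi)$ is entrywise within $2h$ of $A$, so Proposition~\ref{prop:cluster} applies. In particular, $f_{\rm in}$ is $C^2$ in $\phi$, with
\begin{equation}\label{eq:ingrad}
\partial_if_{\rm in}=q_i\,l'(z_i)\,u_{c^*},\qquad \partial_i^2f_{\rm in}=q_i\,l''(z_i)\,u_{c^*}^2\qquad(i\in I).
\end{equation}
The other partial derivatives vanish. All of them are at most $4W^2$ in absolute value, and $0\le f_{\rm in}\le1+4dRW+8dW^2\le2M$.

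Line 4 of Algorithm~\ref{alg:local} does not increase $f_{\rm in}$. The exchange in line 5 changes it by $(q_i-q_{i'})(l(z_{i'})-l(z_i))\le\varepsilon'$. Thus Lemma~\ref{lem:track} applies, and we work on the event where its conclusions hold. Let $(u,q)$ be the first proposal at step $J'$.

Two distinct weights in a falling cluster differ by at least $\Delta$. By \eqref{eq:ingrad} and Proposition~\ref{prop:cluster}(b), an exchange would change a coordinate of the gradient by at least $\Delta(\beta/8)(\gamma/4)=\eta'$. So no exchange occurs at step $J'$. Within each falling cluster,
\[
q_i>q_{i'}\quad\Longrightarrow\quad(Cu)_i<(Cu)_{i'}-\varepsilon'.
\]
Let $\tilde u\in Q$ satisfy $\|\tilde u-u\|_\infty\le\varepsilon'/(4dR)$. Since $\|C\|_{\max}\le2R$, we have $\|C\tilde u-Cu\|_\infty\le\varepsilon'/2$. Hence $q$ is an optimal assignment at $\tilde u$, and
\[
\Omega(C\tilde u)+g(e^\theta\odot\tilde u)=f_{\rm in}((\tilde u,q),\phi_{J'}).
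\]
The point $u$ minimizes the right side over $Q$. This proves the minimality claim.

Finally, \eqref{eq:value} and the choice of $q^0$ give
\[
\Omega(Cu)+g(e^\theta\odot u)\le\Omega(C_0v)+g(e^\theta\odot v)+2M\kappa'.
\]
Replacing $C$ and $C_0$ by $A$ costs at most $4hdW+hdW$. Therefore $f(u,\theta)-f(v,\theta)\le5hdW+Mh\le2Mh=\varepsilon$.
\end{proof}

\subsection{Proofs for Algorithm~\ref{alg:main}}

\subsubsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
There are at most $N$ calls to Algorithm~\ref{alg:local}, each with at most $N'$ steps. This gives the bound on the number of subproblems.

\emph{Step 1: decoupling $A$ from the walk.}
Condition on the outer walk, $J$ and $U$, and write $\theta=\theta_J$. If $D_{ic}$ has law $\mathcal N(\bar D_{ic},s^2)$, then $A_{ic}$ has law $\mathcal N(e^{\theta_c}\bar D_{ic}-U_{ic},e^{2\theta_c}s^2)$. The change of mean contributes at most $(2\kappa+h)/(2s)$ to the total variation distance between these laws. The change of variance contributes at most $\kappa$, because the derivative of a Gaussian density with respect to its log-scale has $L^1$ norm $\E|G^2-1|\le\sqrt2$, where $G$ is standard normal. As $h\le\kappa$, the sum over all entries is at most $3nd\kappa/s\le\delta_0$.

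At a cost of $\delta_0$, we may therefore suppose that $A$ has the original law of $D$ and is independent of the walk, $J$ and all the $U_j$. We then define
\begin{equation}\label{eq:D}
D=(A+U)\diag(e^{-\theta}).
\end{equation}
In this experiment, step $J$ follows the same random rule as the earlier steps.

\emph{Step 2: the event of success.}
By Lemma~\ref{lem:good}, $A$ is good except with probability $2\delta_0$. Condition on such an $A$. By Proposition~\ref{prop:cluster}, Algorithm~\ref{alg:local} never reports failure. With $\psi(t)=\mu_1t+\mu_2t^2$,
\begin{equation}\label{eq:outgrad}
\partial_cf(v,\theta)=\psi(e^{\theta_c}|v_c|).
\end{equation}
Since $\frac12\le e^{\theta_c}\le2$, the quantities $f$, $\partial_cf$ and $\partial_c^2f$ lie in $[0,M]$ on $\mathcal X$. Line 5 of Algorithm~\ref{alg:main} ensures that the rule is a proposal rule. Thus \eqref{eq:value} and \eqref{eq:grad} hold except with probability $\delta_0$.

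Let $v$ and $u$ be the points at step $J$. The matrix $U_J$ is independent of $(A,v,\theta)$. Therefore the event that $v$ is regular and the conclusion of Proposition~\ref{prop:local} fails has probability at most $2\delta_0$. The total failure probability is at most $6\delta_0=\delta$. The rest of the proof is deterministic.

\emph{Step 3: the candidate is accepted.}
By \eqref{eq:value} and $M\kappa\le1$,
\[
g(e^\theta\odot v)\le f(w^0,0)+1\le2+R\|w^0\|_1+g(w^0).
\]
If $\|v\|_\infty\ge4$, the left side is at least $\mu\|v\|_\infty/2$. The choice of $W$ thus gives $\|v\|_\infty\le W-1$. If $v$ is regular, then $u\in Q\subset\mathcal X$, and Proposition~\ref{prop:local} shows that $x_J''=u$.

\emph{Step 4: a regular $v$ gives (i).}
Suppose that $|u_c-v_c|\ge r_c-r/2$ for some $c$. If $|v_c|\ge r$, then $u_c$ and $v_c$ cannot have opposite signs, so $\big||u_c|-|v_c|\big|\ge r/2$. If $|v_c|<r$, then $|u_c|\ge3r/2$, and the same inequality holds. Since $\psi(t+t')-\psi(t)\ge\psi(t')$ for $t,t'\ge0$, equation \eqref{eq:outgrad} yields
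\[
|\partial_cf(u,\theta)-\partial_cf(v,\theta)|\ge\psi(r/4)\ge\mu r^2/16=\eta.
\]
This contradicts \eqref{eq:grad}. Hence $Q$ contains the $\ell_\infty$ ball around $u$ of radius $r/2\ge\varepsilon'/(4dR)$.

By Proposition~\ref{prop:local} and \eqref{eq:D}, $u$ minimizes $F(e^\theta\odot\cdot)$ on the ball of radius $\varepsilon'/(4dR)$. Since $e^{-\theta_c}\le2$, the output $w=e^\theta\odot u$ satisfies (i).

\emph{Step 5: an irregular $v$ gives (ii) or (iii).}
In this case $w=e^\theta\odot v$. If $\|v\|_\infty<\gamma/2$, then (ii) holds. Otherwise $l((Av)_{[i]})<\beta/2$ at some descent $i$. Since $\|Dw-Av\|_\infty=\|Uv\|_\infty\le hdW\le\beta/2$, we obtain (iii).

\emph{Step 6: the objective value.}
In both cases $w=e^\theta\odot x$ for some $x\in\{x_J',x_J''\}$. By \eqref{eq:D}, $F(w)\le f(x,\theta)+hdW$. It also follows from \eqref{eq:D} that $\|D-A\|_{\max}\le2\kappa R+2h$, and so $f(w^0,0)\le F(w^0)+4\kappa dRW$. Combining these bounds with \eqref{eq:value} gives
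\[
F(w)\le F(w^0)+M\kappa+5\kappa dRW\le F(w^0)+2M\kappa\le F(w^0)+\gamma.\qedhere
\]
\end{proof}

\subsubsection{Proof of Corollary~\ref{cor:aorr}}

\begin{proof}
Here $T=0$ and $\Delta\ge1/n$. We work on the event of success in the preceding proof. If $\|w\|_\infty\le\gamma$, then \eqref{eq:start} gives
\[
F(w)\ge F(0)-\gamma\max\nolimits_i\|D_i\|_1>F(w^0)+\gamma,
\]
which is impossible. This excludes (ii). The only possible descent is $k$, and $\Omega(z)\le l(z_{[k]})$. Hence (iii) implies $\Omega(Dw)\le\beta$, which proves (b).

For (a), it suffices to show that $v$ is regular. If it is not, then $\|v\|_\infty\ge\gamma/2$ by the exclusion of (ii), and $l(t)<\beta/2$ for $t=(Av)_{[k]}$. For the logistic loss, $e^t=e^{l(t)}-1\le\beta$. Therefore
\[
\Omega(Av/2)\le l(t/2)\le e^{t/2}\le\sqrt\beta=\frac{\mu\gamma^2}{64}\le\frac12g(e^\theta\odot v).
\]
Also $g(e^\theta\odot v/2)\le\frac12g(e^\theta\odot v)$. Thus $f(v/2,\theta)\le f(v,\theta)$, and $x_J''=v/2$. By \eqref{eq:outgrad}, the two gradients differ by at least $\psi(\gamma/8)\ge\eta$ at a largest coordinate of $v$. This contradicts \eqref{eq:grad}.
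\end{proof}

\subsection{Proofs for the full row rank regime in Section~\ref{sec:wide}}

\subsubsection{Proof of Proposition~\ref{prop:majorant}}

\begin{proof}
Put $\nu_j(p)=|\Gamma_j\cap\{n-p+1,\dots,n\}|$. Let $S$ be a set of $p$ rows, listed in increasing order of $\pi$. The $i$-th row in the list has $\pi$-value at most $n-p+i$, so it can be matched to rank $n-p+i$ whenever that rank belongs to $\Gamma_j$. Thus
\begin{equation}\label{eq:rank}
\rho_j^\pi(S)\ge\nu_j(|S|).
\end{equation}
Equality holds if $S$ occupies the top $p$ positions of $\pi$, because then only the top $p$ ranks are available.

Let $L=l(z)$, whose entries are positive. The sets $S_\alpha=\{i:L_i>\alpha\}$ for $\alpha\ge0$ are exactly the upper level sets of $z$. The greedy theorem for matroids \cite{oxley2011} gives
\[
\max_{B\ j\text{-independent}}\sum_{i\in B}L_i=\int_0^\infty\rho_j^\pi(S_\alpha)\,d\alpha,
\]
and every maximizer satisfies $|B\cap S_\alpha|=\rho_j^\pi(S_\alpha)$ for all $\alpha$. On the other hand,
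\[
\Omega(z)=\sum_j(b_j-b_{j-1})\int_0^\infty\nu_j(|S_\alpha|)\,d\alpha.
\]
The first assertion follows from \eqref{eq:rank} and its equality case.

Write $u=\sum_j(b_j-b_{j-1})u^j$, where $u^j$ is a convex combination of indicator vectors of maximizers. With the notation $u(S)=\sum_{i\in S}u_i$, we have $0\le u^j\le1$ and $u^j(S_\alpha)=\rho_j^\pi(S_\alpha)$.

Suppose first that \eqref{eq:rank} is strict for some $j$ and some level set $S$. Then $\Gamma_j$ is not the set of all ranks, so $b_{j-1}$ is itself a weight and $b_j-b_{j-1}\ge\Delta_*$. Put $\Phi=\sum_j(b_j-b_{j-1})\nu_j(|S|)$. Then $u(S)\ge\Phi+\Delta_*$. The set $S$ occupies the top positions of $\pi'$, so every subgradient $u'$ of $H_{\pi'}$ has $u'(S)\le\Phi$. Hence $\|u-u'\|_1\ge\Delta_*$.

Otherwise, equality holds in \eqref{eq:rank} for every $j$ and every level set. Let $K$ be a maximal block of equal entries of $z$, and let $P$ be the set of ranks it occupies. Subtracting the equalities for two consecutive level sets gives $u^j(K)=|\Gamma_j\cap P|$. The sum of the $p$ largest entries of $u_K$ is therefore at most
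\[
\sum_j(b_j-b_{j-1})\min\{p,|\Gamma_j\cap P|\}.
\]
This is the sum of the $p$ largest weights in $(\sigma_i)_{i\in P}$, and equality holds for $p=|K|$. Thus $u_K$ is majorized by $(\sigma_i)_{i\in P}$. By Rado's theorem \cite{rado1952}, it is a convex combination of permutations of these weights.

It follows that $u$ is a convex combination of the vectors $(\sigma_{\tilde\pi(i)})_i$, where $\tilde\pi$ ranges over the sortings of $z$. Each vector $(\sigma_{\tilde\pi(i)}l'(z_i))_i$ is a limit of gradients of $\Omega$ at points that tend to $z$ and are strictly ordered by $\tilde\pi$. Therefore $u\odot l'(z)\in\partial\Omega(z)$.
\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:wide}}\label{app:wide}

\begin{proof}
With $R$ as in \eqref{eq:const}, set
\[
\tau=\frac{\delta_0s}{2n^{3/2}},\qquad \Lambda=R\sqrt{nd}+1,\qquad Z=\Lambda\big(\|w^0\|_1+\sqrt{2/\mu}\big).
\]
The state space consists of the pairs $(z,\pi)$ with $\|z\|_2\le Z$. On it, $0\le H_\pi(l(z))\le1+Z$. Suppose that the singular values of $C$ lie in $[\tau,\Lambda]$. Differentiating the matrix inverse twice then shows that $f_*$ and its first and second partial derivatives are bounded by some $M_*=\poly(Z,\Lambda,1/\tau)\ge1$. The walk uses the tuple $(nd,M_*,\kappa_*,\eta_*)$, where
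\[
\kappa_*=\min\Big\{\tau,\frac\gamma{M_*+\|w^0\|_1}\Big\},\qquad
\eta_*=\frac\tau2\Big(\frac{\Delta_*\beta}{2\sqrt n\,(1+\Lambda^2/\mu)}\Big)^2.
\]
Each step solves two convex subproblems, which gives the stated count.

Shifting $D$ by $\Theta_J$ changes its law by at most $\kappa_*/s\le\delta_0$ in total variation. At this cost, we may suppose that $C_0$ has the original law of $D$ and is independent of the walk and of $J$, and define $D=C_0+\Theta_J$.

Since $d\ge n$, each row of $C_0$ has a Gaussian component orthogonal to the other rows. It lies within $\delta_0s/n$ of their span with probability at most $\delta_0/n$. If this happens for no row, then
\[
\|C_0^\top\lambda\|_2\ge\frac{\delta_0s}n\|\lambda\|_\infty\ge2\tau\|\lambda\|_2\qquad\text{for all }\lambda\in\R^n.
\]
Also $\|C_0\|_{\max}\le R$ except with probability $\delta_0$. Outside these two exceptional events, every $C=C_0+\Theta$ with $\|\Theta\|_F\le\kappa_*$ has singular values in $[\tau,\Lambda]$. The algorithm reports failure if it meets a matrix for which this is false.

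The quadratic term in \eqref{eq:wide} equals $\min\{g(w):Cw=z\}$. Hence the first proposal does not increase $f_*$. By Proposition~\ref{prop:majorant}, the second proposal has value at most that of the first. Comparison with $w=0$ gives $\|w_\pi\|_2\le\sqrt{2/\mu}$ for every $\pi$, so both proposals lie in the state space. Lemma~\ref{lem:track} therefore applies, and the total failure probability is at most $4\delta_0\le\delta$. By \eqref{eq:value}, the output $w=w_\pi$ satisfies
\[
F(w)\le\Omega(C_0w^0)+g(w^0)+M_*\kappa_*\le F(w^0)+\kappa_*(\|w^0\|_1+M_*)\le F(w^0)+\gamma.
\]

At step $J$ we have $C=D$. Put $z=Dw_\pi$. Optimality gives a subgradient $u\in\partial H_\pi(l(z))$ such that
\begin{equation}\label{eq:opt}
\lambda=u\odot l'(z)\ge0,\qquad \mu w_\pi=-D^\top\lambda,\qquad z=-DD^\top\lambda/\mu.
\end{equation}
Define $z',u',\lambda'$ in the same way for $\pi'$. By \eqref{eq:wide} and \eqref{eq:opt}, the $\Theta$-gradients at the two proposals are $-\lambda\lambda^\top D/\mu$ and $-\lambda'\lambda'^\top D/\mu$. Since $\langle\lambda,\lambda'\rangle\ge0$,
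\[
\|\lambda\lambda^\top-\lambda'\lambda'^\top\|_F^2\ge\tfrac12\|\lambda-\lambda'\|_2^2\,\|\lambda+\lambda'\|_2^2\ge\tfrac12\|\lambda-\lambda'\|_2^4.
\]
As $\mu\le1$ and the singular values of $D$ are at least $\tau$, inequality \eqref{eq:grad} implies $\frac\tau2\|\lambda-\lambda'\|_2^2<\eta_*$.

Suppose that $l(z_i)>\beta$ for every $i$, so that $l'(z_i)\ge\beta/2$. We have $0\le u_i'\le1$ and
\[
l'(z_i)(u_i-u_i')=\lambda_i-\lambda_i'+u_i'\big(l'(z_i')-l'(z_i)\big).
\]
Since $l'$ is $1$-Lipschitz and $\|z-z'\|_2\le(\Lambda^2/\mu)\|\lambda-\lambda'\|_2$, this gives
\[
\|u-u'\|_1\le\frac{2\sqrt n}\beta\Big(1+\frac{\Lambda^2}\mu\Big)\|\lambda-\lambda'\|_2<\Delta_*.
\]
Proposition~\ref{prop:majorant} now shows that $\lambda\in\partial\Omega(Dw)$. By \eqref{eq:opt}, $D^\top\lambda+\nabla g(w)=0$, so $w$ is an exact KKT point.
\end{proof}

\end{document}
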